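\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hZ}{\hat Z}
\newcommand{\sm}{\mathsf{m}}
\newcommand{\DP}{\mathcal{D}_\Phi}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}
\title{CV@R penalized portfolio optimization with biased simulations:\\ almost sure convergence and the exact cost of the number of assets}
\author{Claude}
\date{Autonomous unpublished manuscript}
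\maketitle

\begin{abstract}
We consider the CV@R penalized allocation of $m$ assets whose returns can only be approximated, an accuracy $\delta$ costing $\delta^{-\gamma}$. Costa, Gadat and Huang proved that a biased stochastic mirror descent converges almost surely if the simulations improve quickly enough. Their finite-time bound requires a cost of order at least $\eps^{-2-2\gamma}$ for an error $\eps$. We construct a multilevel mirror descent whose last iterate converges almost surely under second moment bounds alone. For $\gamma<2$ its expected cost per iteration is bounded, and it reaches an error $\eps\le m^{-1/2}$ at cost $O(m^{\gamma/2}\eps^{-2}\log(1/\eps))$. We then determine the minimax simulation cost up to constant factors, jointly in $m$ and $\eps$, for every $\gamma\neq2$. The fractional power $m^{\gamma/2}$ is exact, and the benefit of multilevel simulation disappears at $m=\eps^{-2}$.
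\end{abstract}

\section{Introduction}

How much simulation does it take to allocate capital among $m$ assets when a risk measure enters the objective? Returns usually come from a numerical scheme, and accurate scenarios are more expensive than rough ones. A convergence theorem is therefore only as useful as the accuracy it demands from the scheme is modest.

The risk measure here is the conditional value at risk (CV@R), which Rockafellar and Uryasev \cite{RU} wrote as the minimum of a convex expectation. Costa, Gadat and Huang \cite{CGH} minimize the penalized objective by a stochastic mirror descent (SMD) fed with biased samples. They describe the $k$-th sample by its Wasserstein error $\delta_k$ and by an error $\upsilon_k$ on truncated expectations. Their main result, \cite[Theorem 2]{CGH}, gives the almost sure convergence of the averaged iterates when $\sum\eta_k(\sqrt{\delta_k}+\upsilon_k)<\infty$, where $(\eta_k)$ is the step-size sequence. It gives the convergence of the last iterate when $\sum(\sqrt{\delta_k}+\upsilon_k)<\infty$. If accuracy $\delta$ costs $\delta^{-\gamma}$, their finite-time bound leads to a cost of order at least $\eps^{-2-2\gamma}$ for an error $\eps$. In their portfolio model, the bound on $\upsilon_k$ relies on a density and grows exponentially with $m^2$. Other recent stochastic algorithms for CV@R portfolios can be found in \cite{ACF,DSZ}.

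The usual remedy for expensive simulations is the multilevel method of Giles \cite{Giles}, randomized by Rhee and Glynn \cite{RG}. It has been brought to stochastic approximation and gradient methods in \cite{Frikha,HCH,PJ}, to the V@R and CV@R of a fixed loss in \cite{CFL,CFLS}, and to CV@R minimization in \cite{GN}. These methods gain when consecutive levels give close \emph{gradients}. For the CV@R the gradient contains an indicator function, so that this requires some regularity of the law of the returns. The closest result that uses only \emph{values} is due to Sinha and Chakrabarty \cite{SC}. For $\gamma<2$, their multilevel sample average approximation costs $O(m\eps^{-2}\log(1/\eps))$. It is a batch method that globally minimizes a difference of convex functions, and it leaves open whether the factor $m$ is needed.

Our approach keeps the recursive and convex structure of mirror descent, but replaces the minimizer of the accumulated potential by the barycentre of a Gibbs measure at temperature about $1/m$. Such exponential weights go back to Cover \cite{Cover}. The use of convex minorants adapted to the current measure is borrowed from bandit convex optimization \cite{BEL,LG}. The ingredient that we add is a stopping rule along the levels, which makes every multilevel correction convex and pays for the bias it creates. We obtain the following results, with no regularity assumption on the law of the returns.
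\begin{itemize}
\item First, the last iterate converges almost surely to a minimizer. Along the same run, the averaged iterates converge almost surely at the rate $(\text{cost})^{-1/\max(2,\gamma)}$, up to logarithms (Theorem \ref{th:as}). A finite-time bound gives the dependence on $m$ (Theorem \ref{th:finite}).
\item Second, for $\gamma\ne2$, the smallest cost achievable by any procedure is, up to constant factors,
\[
\begin{cases}
m^{\gamma/2}\,\eps^{-2}&\text{if } m\le\eps^{-2}\text{ and }\gamma<2,\\
m\,\eps^{-\gamma}&\text{if } m\le\eps^{-2}\text{ and }\gamma>2,\\
\eps^{-2-\gamma}\log(2+m\eps^2)&\text{if } m\ge\eps^{-2}
\end{cases}
\]
(Theorem \ref{th:minimax}). The multilevel descent attains the first two lines within one logarithm. The SMD of \cite{CGH}, with a sharper analysis, attains the third within one logarithm, and within a constant when $m\ge\eps^{-3}$. For $\gamma=2$ and $m<\eps^{-2}$ a logarithmic gap remains.
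\end{itemize}

Section \ref{sec:main} presents the algorithm and the statements, which are proved in Appendices \ref{app:smd} and \ref{app:minimax}. Section \ref{sec:portfolio} returns to the portfolio of \cite{CGH}, for which the number of Euler steps drops from about $\eps^{-8}$ to $\eps^{-2}\log^4(1/\eps)$.

\section{CV@R penalized optimization with biased simulations}\label{sec:main}

\subsection{Financial model and simulation cost}

Let $Z$ be the random vector of the returns of $m\ge2$ assets, and let $\Delta_m$ be the simplex of allocations. Fix $\alpha\in(0,1)$ and $\lambda>0$, and set $\Lambda=\lambda/(1-\alpha)$, $K=1+\Lambda$ and $\varpi=\min(\alpha,1-\alpha)$. For $x=(u,\theta)\in\X=\Delta_m\times\R$, the objective of \cite{CGH} is
\[
p_\lambda(x)=\E f(x,Z),\qquad f(x,z)=-\langle z,u\rangle+\lambda\theta+\Lambda\,\rho_z(x)^+,\qquad \rho_z(x)=\langle z,u\rangle-\theta .
\]
To penalize the other tail, one takes $\rho_z(x)=-\langle z,u\rangle-\theta$, and the proofs are the same.

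We write $|z|$ for the supremum norm. The function $f$ is convex in $x$ and
\begin{equation}\label{eq:lip}
|f(x,z)-f(x,z')|\le K|z-z'|.
\end{equation}
The set $\X^\star$ of minimizers of $p_\lambda$ is nonempty and compact. At a minimizer, $\theta^\star$ is an $\alpha$-quantile of $\langle Z,u^\star\rangle$, so that $|\theta^\star|\le\varpi^{-1/2}$ if $\E|Z|^2\le1$. The mirror map
\[
\Phi(u,\theta)=\sum_{i=1}^m u_i\log u_i+\frac{\theta^2}{2}
\]
is $1$-strongly convex for $\|(v,t)\|=(\|v\|_1^2+t^2)^{1/2}$, hence for the Euclidean norm $\|\cdot\|_2$. We denote by $\DP$ its Bregman divergence and by $\Lip$ the Lipschitz constant for $\|\cdot\|$. For iterates $(X_k)$ and steps $(\eta_k)$, we set $\bar X_n=\sum_{k=1}^n\eta_kX_{k-1}/\sum_{k=1}^n\eta_k$.

\begin{assumption}[Coupled simulations]\label{hyp}
We can generate independent scenarios, that is, copies of a sequence $(Z^\ell)_{\ell\ge0}$ coupled with $Z$, where
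\[
\E|Z|^2\le1,\qquad \E|Z^\ell-Z|^2\le4^{-\ell}.
\]
Computing $Z^\ell$ in a scenario costs $2^{\gamma\ell}$, for some $\gamma>0$.
\end{assumption}

The first inequality is a choice of unit. A scheme of strong order $1/\gamma$ satisfies the second. Throughout, \emph{cost} means simulation cost. Unless otherwise stated, $c$ and $C$ are positive constants that depend only on $(\alpha,\lambda,\gamma)$.

\subsection{Biased stochastic mirror descent}

\subsubsection{Single-level case}

The SMD of \cite{CGH} starts from a point $X_0$ with positive weights and uses independent samples $\hZ^k$. It takes a subgradient $\hat g_k$ of $f(\cdot,\hZ^k)$ at $X_{k-1}$, and defines $X_k$ as the minimizer of $\eta_k\langle\hat g_k,x\rangle+\DP(x,X_{k-1})$. We first record what this algorithm needs.

\begin{proposition}\label{prop:single}
Assume that $\E|\hZ^k|^2\le M^2$ and that the laws of $\hZ^k$ and $Z$ are at $\mathcal W_1$ distance at most $\delta_k$. For every $x^\star\in\X^\star$,
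\[
\E p_\lambda(\bar X_n)-\min p_\lambda\le\frac{\DP(x^\star,X_0)+\frac12K^2(1+M^2)\sum_{k\le n}\eta_k^2+2K\sum_{k\le n}\eta_k\delta_k}{\sum_{k\le n}\eta_k}.
\]
If $\sum\eta_k=\infty$, $\sum\eta_k^2<\infty$ and $\sum\eta_k\delta_k<\infty$, then almost surely $\sum\eta_k(p_\lambda(X_{k-1})-\min p_\lambda)<\infty$, and $X_k$ and $\bar X_k$ converge to a point of $\X^\star$.
\end{proposition}

Thus the convergence statements of \cite[Theorem 2]{CGH} hold without the square root, without $\upsilon_k$ and without the unweighted summability condition. This part is elementary. It measures the bias on values instead of gradients, a device used for instance in \cite{HCH,LCDS}. Under Assumption \ref{hyp}, start from the minimizer of $\Phi$ and take $\eta_k=\eps$, $\delta_k\asymp\eps$ and $n\asymp\eps^{-2}\log m$. The error is then at most $C\eps$, for a cost
\begin{equation}\label{eq:singlecost}
C\eps^{-2-\gamma}\log m .
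\end{equation}
Without a coupling between the levels, the exponent $2+\gamma$ cannot be improved (Remark \ref{rem:marginal} in Appendix \ref{app:minimax}).

\subsubsection{Multilevel mirror descent}

We fix the parameters
\[
\ell_0=\lceil\tfrac12\log_2m\rceil,\quad \nu=2^{-\ell_0},\quad \beta=2^{1+\gamma/2},\quad \kappa=\frac1{40\beta},\quad q_j=\frac{\beta-1}{\beta^{j+1}},\quad V_L=\sum_{j=0}^L2^{(\gamma/2-1)j}.
\]
Then $m\le\nu^{-2}<4m$, and $(q_j)_{j\ge0}$ is a probability distribution.

The state of the algorithm is a convex potential $F$ on $\X$. Let $\pi$ be the probability density on $\X$ proportional to $e^{-F/\nu^2}$. Let $X$ be its barycentre, and let $\sd$ denote the standard deviation under $\pi$. For $z\in\R^m$, we set
\[
b(z)=\rho_z(X),\qquad s(z)=\sd(\rho_z)>0,\qquad \chi(z)=\text{the projection of }\ \frac12+\frac{b(z)}{2\kappa s(z)}\ \text{ on }[0,1].
\]
The number $\chi(z)$ is a smoothed version of the indicator in the gradient. It splits the loss as $f(\cdot,z)=A_z+\Lambda R_z$, where
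\[
A_z(x)=-\langle z,u\rangle+\lambda\theta+\Lambda\chi(z)\rho_z(x),\qquad R_z=\rho_z^+-\chi(z)\rho_z .
\]
The function $A_z$ is affine, while $R_z$ is convex and nonnegative. The linearization gap is $G(z)=R_z(X)$.

Consider now a step $\eta$, a depth $L$ and a scenario. Write
\[
\hZ_j=Z^{\ell_0+j},\qquad D_j=|\hZ_j-\hZ_{j-1}|\quad(j\ge1),\qquad t_j=\frac{\kappa\nu^2q_j}{8K\eta}.
\]
Let $\tau$ be the first $j\ge0$ at which one of the following occurs:
\[
\text{(a)}\ \ j\ge1\text{ and }D_j>t_j,\qquad\qquad\text{(b)}\ \ G(\hZ_j)>t_j\text{ or }j=L.
\]
We call $\tau$ a \emph{jump} if (a) holds at $\tau$, and a \emph{cut} otherwise. With $A_j=A_{\hZ_j}$ and $A_{-1}=0$, define
\begin{equation}\label{eq:h}
h_j=\begin{cases}A_j-A_{j-1}&\text{if }j<\tau,\\ A_j-A_{j-1}+\Lambda R_{\hZ_j}&\text{if $j=\tau$ is a cut},\\0&\text{otherwise.}\end{cases}
\end{equation}
Each $h_j$ is convex and uses only $\hZ_0,\dots,\hZ_j$. A cut abandons the finer levels and so creates a bias. It also removes a fixed fraction of the mass of $\pi$, and this progress will offset the bias.

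\medskip
\noindent\fbox{\parbox{0.97\linewidth}{
\textbf{Algorithm 1: Multilevel SMD}\\
\textbf{Data:} deterministic steps $\eta_k\in(0,1]$, integer depths $0\le L_k\le2/\eta_k$, weights $w_k\in[0,\eta_k]$.\\
\textbf{Result:} the barycentres $X_k$ of the densities $\pi_k\propto e^{-F_k/\nu^2}$, where $F_0=\Phi$.\\
\textbf{For} $k=1,2,\dots$
\begin{enumerate}
\item Draw $J$ with law $(q_j)$. If $J>L_k$, set $\hat h_k=0$.
\item Otherwise, compute $\hZ_0,\dots,\hZ_J$ in a new scenario. Set $\hat h_k=h_J/q_J$, using \eqref{eq:h} with $(\pi_{k-1},\eta_k,L_k)$.
\item Set $F_k=F_{k-1}+\eta_k\hat h_k+\frac{w_k}{2}\|\cdot-X_{k-1}\|_2^2$.
\end{enumerate}}}
\medskip

The usual SMD corresponds to affine functions $\hat h_k$, to $w_k=0$ and to zero temperature. The quadratic term serves only for the last iterate. We write
\[
T_k=1+\sum_{i\le k}w_i,\qquad \mathfrak b_k=\eta_k^2V_{L_k}+\eta_k\nu2^{-L_k}+\frac1k .
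\]

\begin{theorem}[Almost sure convergence of the multilevel SMD]\label{th:as}
Suppose that Assumption \ref{hyp} holds and that $\sum\mathfrak b_k/T_k<\infty$. Then, almost surely:
\begin{itemize}
\item[$i)$] $\sum_k\frac{\eta_k}{T_k}\big(p_\lambda(X_{k-1})-\min p_\lambda\big)<\infty$;
\item[$ii)$] $p_\lambda(\bar X_n)-\min p_\lambda=o\big(T_n/\sum_{k\le n}\eta_k\big)$;
\item[$iii)$] the sequence $(X_k)$ converges to a point of $\X^\star$, and so does $(\bar X_k)$.
\end{itemize}
The condition holds for $L_k=\lfloor\log_\beta k\rfloor$, $\eta_k=(kV_{L_k})^{-1/2}$ and $w_k=\min(\eta_k,\frac{\log k}{k})$. With this choice, if $B_n$ is the expected cost of the first $n$ iterations, then almost surely
\begin{equation}\label{eq:asrate}
p_\lambda(\bar X_n)-\min p_\lambda=\begin{cases}o(B_n^{-1/2}\log^2B_n)&\text{if }\gamma<2,\\ o(B_n^{-1/2}\log^3B_n)&\text{if }\gamma=2,\\ o(B_n^{-1/\gamma}\log^2B_n)&\text{if }\gamma>2.\end{cases}
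\end{equation}
\end{theorem}

For a decreasing sequence $(\delta_k)$, the last-iterate condition of \cite{CGH} forces $\delta_k=o(k^{-2})$, so that the $k$-th iteration costs more than $k^{2\gamma}$. With the choice above, its expected cost is bounded if $\gamma<2$, of order $\log k$ if $\gamma=2$, and of order $k^{(\gamma-2)/(\gamma+2)}$ if $\gamma>2$. The influence of $m$ appears in the next statement.

\begin{theorem}[Finite-time guarantees]\label{th:finite}
Under Assumption \ref{hyp}, iteration $k$ has expected cost at most $Cm^{\gamma/2}V_{L_k}$. If $w_k=0$ for all $k$, then
\[
\E p_\lambda(\bar X_n)-\min p_\lambda\le C\,\frac{\log(mn)+\sum_{k\le n}\big(\eta_k^2V_{L_k}+\eta_k\nu2^{-L_k}\big)}{\sum_{k\le n}\eta_k}.
\]
\end{theorem}

\begin{corollary}\label{cor:cost}
Let $\eps\le m^{-1/2}$, and let $L\ge0$ be the smallest integer with $\nu2^{-L}\le\eps$. Take $L_k=L$, $\eta_k=\eps/V_L$, $w_k=0$ and $n=\lceil V_L\eps^{-2}\log(1/\eps)\rceil$. Then $\E p_\lambda(\bar X_n)-\min p_\lambda\le C\eps$, and the expected cost is at most
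\[
Cm^{\gamma/2}\eps^{-2}\log\tfrac1\eps\quad(\gamma<2),\qquad Cm\,\eps^{-2}\log^3\tfrac1\eps\quad(\gamma=2),\qquad Cm\,\eps^{-\gamma}\log\tfrac1\eps\quad(\gamma>2).
\]
\end{corollary}

\begin{remark}
An iteration uses the mean and covariance of an explicit log-concave density, which we take to be computed exactly. This requires no simulation of the assets, and such moments can be approximated by random walks \cite{LV}. It is nevertheless heavier than the closed-form update of \cite{CGH}, and we do not analyse this arithmetic cost.
\end{remark}

\subsection{Optimal simulation cost}

A \emph{procedure} may open scenarios and request any level in any opened scenario. It may do so adaptively and at random, before stopping and returning $\hat X\in\X$. Consider the procedures such that $\E p_\lambda(\hat X)-\min p_\lambda\le\eps$ for every model satisfying Assumption \ref{hyp}. We denote by $\mathcal C^\star(\eps,m)$ the infimum of their worst-case expected costs.

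\begin{theorem}[Minimax cost]\label{th:minimax}
Set $d=\min(m,\eps^{-2})$ and
\[
\Gamma(\eps,m)=\max\big(d^{\gamma/2}\eps^{-2},\,d\,\eps^{-\gamma}\big)\,\log(2+m\eps^2).
\]
If $\gamma\ne2$, then for all $m\ge2$ and $\eps\le c$,
\[
c\,\Gamma(\eps,m)\le\mathcal C^\star(\eps,m)\le C\,\Gamma(\eps,m).
\]
If $\gamma=2$, the same holds with an additional factor $\log^3(2/(d\eps^2))$ in the upper bound.
\end{theorem}

With exact samples, the number of assets costs at most a factor $\log m$. With biased samples it costs a power of $m$, up to $m=\eps^{-2}$. For $\gamma<2$ this power is smaller than the one in \cite{SC}. Corollary \ref{cor:cost} is optimal within a factor $\log(1/\eps)$ when $\gamma\ne2$. For $m\ge\eps^{-3}$, the single-level cost \eqref{eq:singlecost} is optimal within a constant, so that no multilevel or adaptive method improves its order. In general, the upper bound without logarithmic loss comes from a finer analysis of the batch estimator of \cite{SC}, and not from Algorithm 1.

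\section{Application to a portfolio with a stochastic short rate}\label{sec:portfolio}

\subsection{Dynamics and discretization}

In \cite[Section 3]{CGH}, $Z=(Y,S^1,\dots,S^{m-1})$. The $S^i$ are geometric Brownian motions at time $1$, started at $1$ and simulated exactly. The first asset is $Y=\exp\int_0^1r_t\,dt$, where
\[
dr_t=a(b-r_t)\,dt+\sigma_0\sqrt{r_t}\,dB_0(t),\qquad r_0>0,
\]
is a Cox--Ingersoll--Ross (CIR) process. The driving Brownian motions may be correlated. Let $g(y)=c_0/y-ay/2$ with $c_0=(4ab-\sigma_0^2)/8$. For $h=1/N$, the drift-implicit scheme of Alfonsi \cite{Alf} is the positive solution of
\[
\hat y_{k+1}=\hat y_k+h\,g(\hat y_{k+1})+\tfrac{\sigma_0}{2}\big(B_0((k+1)h)-B_0(kh)\big),\qquad \hat y_0=\sqrt{r_0},
\]
and $Y$ is replaced by $\hat Y^{(h)}=\exp(h\sum_{k=1}^N\hat y_k^2)$. The strong error of this scheme is studied in \cite{DNS}. The exponential calls for all moments of the error, which we bound directly in Appendix \ref{app:cir}. In this section and in that appendix, constants also depend on $(a,b,\sigma_0,r_0)$.

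\begin{proposition}\label{prop:cir}
If $2ab\ge\sigma_0^2$ and $a>2\sigma_0$, then $\E|\hat Y^{(h)}-Y|^2\le Ch\log(2/h)$ for all small enough $h$.
\end{proposition}

These conditions are weaker than \cite[Assumption 2]{CGH}, and the correlation matrix may be singular.

\subsection{Cost of the overall procedure}

Let $M^2=\max(1,\E|Z|^2)$. Since $f$ is positively homogeneous in $(\theta,z)$, we may work with $Z/M$ and the accuracy $\eps/M$. Use dyadic grids and one Brownian path per scenario. By Proposition \ref{prop:cir}, level $\ell$ needs at most $C(\ell+1)4^\ell$ Euler steps. Corollary \ref{cor:cost} with $\gamma=2$ only uses levels $\ell\le C\log(M/\eps)$. For $\eps\le m^{-1/2}$, it therefore reaches an error $C\eps$ with an expected number of Euler steps at most
\[
C\,m\,M^2\,\eps^{-2}\log^4(M/\eps).
\]
If the drifts and volatilities of the $S^i$ are bounded by $\mu^+$ and $\sigma^+$, then for $q\ge1$,
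\[
\E\max_i(S^i)^2\le\Big(\sum_i\E(S^i)^{2q}\Big)^{1/q}\le m^{1/q}e^{2\mu^++2q(\sigma^+)^2}.
\]
The choice $q=1+\sqrt{\log m}$ gives $M^2=m^{o(1)}$. By comparison, the tuning of \cite[Section 3.3]{CGH} takes $n\asymp\eps^{-2}$ and $h$ close to $n^{-3}$. This makes about $\eps^{-8}$ steps, with a constant exponential in $m^2$.

\appendix

\section{Proofs of the results on mirror descent}\label{app:smd}

We denote by $\F_k$ the information available after $k$ iterations. We use the Robbins--Siegmund theorem \cite{RS} in the following form. Let $v_k,\zeta_k\ge0$ be adapted, with $\E[v_k\mid\F_{k-1}]\le v_{k-1}-\zeta_{k-1}+\epsilon_k$ for a summable deterministic sequence $\epsilon_k\ge0$. Then almost surely $v_k$ converges and $\sum\zeta_k<\infty$.

\subsection{The single-level algorithm}

\begin{proof}[Proof of Proposition \ref{prop:single}]
The squared dual norm of $\hat g_k$ is at most $K^2(1+|\hZ^k|^2)$. The mirror descent inequality \cite[Lemma 2.1]{NJLS} gives
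\[
\DP(x,X_k)\le\DP(x,X_{k-1})-\eta_k\langle\hat g_k,X_{k-1}-x\rangle+\tfrac12\eta_k^2K^2(1+|\hZ^k|^2).
\]
The scalar product is at least $f(X_{k-1},\hZ^k)-f(x,\hZ^k)$. By \eqref{eq:lip}, its conditional mean is at least $p_\lambda(X_{k-1})-p_\lambda(x)-2K\delta_k$. Summation and Jensen's inequality give the first claim.

Under the summability conditions, the Robbins--Siegmund theorem gives the convergence of the series, and that of $\DP(x,X_k)$ for each fixed $x\in\X^\star$. The function $\DP(\cdot,X_k)-\Phi$ is affine, and finitely many points of $\X^\star$ span its affine hull. Hence, almost surely, $\DP(x,X_k)$ converges for all $x\in\X^\star$ at once. The sequence $(X_k)$ is bounded and, as $\sum\eta_k=\infty$, it has a cluster point $X_\infty\in\X^\star$. Along the corresponding subsequence $\DP(X_\infty,X_k)\to0$. The whole sequence $\DP(X_\infty,X_k)$ thus tends to $0$, and $X_k\to X_\infty$.
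\end{proof}

\subsection{One iteration of the multilevel algorithm}

In this subsection $\pi\propto e^{-F/\nu^2}$, where $F$ is $1$-strongly convex for $\|\cdot\|$, as every $F_k$ is. Nonconstant affine functions have log-concave laws under $\pi$. A real log-concave variable $\xi$ with mean $0$ and variance $1$ satisfies (see \cite[Section 5]{LV})
\begin{equation}\label{eq:LV}
\text{its density is at most }1,\qquad \PP(\xi\ge0)\ge1/e,\qquad \PP(|\xi|>t)\le e^{1-t}.
\end{equation}
For $\omega>0$, define the soft minimum $\sm_\omega(h)=-\omega^{-1}\log\pi(e^{-\omega h})$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
\sm_\omega(h+h')\ge\sm_{2\omega}(h)+\sm_{2\omega}(h').
\end{equation}

\begin{lemma}\label{lem:soft}
Let $g$ be affine, $\omega>0$ and $z,z'\in\R^m$.
\begin{itemize}
\item[$i)$] $\sd(g)\le\nu\Lip(g)$ and $\sm_\omega(g)\ge g(X)-\omega\nu^2\Lip(g)^2$.
\item[$ii)$] If $\omega\sd(g)\le1/2$, then $\sm_\omega(g)\ge g(X)-6\omega\sd(g)^2$.
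\item[$iii)$] $G(z)\le\kappa s(z)/8$, $\ |G(z)-G(z')|\le|z-z'|$ and $\sd(A_z-A_{z'})\le2K|z-z'|/\kappa$.
\item[$iv)$] $\sm_\omega(R_z)\ge\frac1{10}\min\big(\frac1\omega,\frac{G(z)}{2\kappa}\big)$.
\end{itemize}
\end{lemma}

\begin{proof}
$i)$ The argument is standard, see \cite{BL}. We may assume $g(X)=0$. We have
\[
\frac{g(x)-g(y)}2\le\frac{\nu^2\Lip(g)^2}2+\frac{\|x-y\|^2}{8\nu^2}\le\frac{\nu^2\Lip(g)^2}2+\frac1{\nu^2}\Big(\frac{F(x)+F(y)}2-F\Big(\frac{x+y}2\Big)\Big).
\]
The Pr\'ekopa--Leindler inequality yields $\pi(e^g)\pi(e^{-g})\le e^{\nu^2\Lip(g)^2}$. Applying this to $tg$ with $t\to0$ gives the first claim. Applying it to $\omega g$, with $\pi(e^{\omega g})\ge1$, gives the second.

$ii)$ By \eqref{eq:LV}, $\E|\xi|^k\le e\,k!$. Hence $\E e^{t\xi}\le1+2et^2\le e^{6t^2}$ for $|t|\le1/2$.

$iii)$ Put $D=|z-z'|$. Since $|\rho_z-\rho_{z'}|\le D$ on $\X$, both $b$ and $s$ change by at most $D$ between $z$ and $z'$. A direct computation gives
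\begin{equation}\label{eq:G}
G=\frac{|b|}2\Big(1-\frac{|b|}{\kappa s}\Big)^+.
\end{equation}
This is at most $\kappa s/8$, and it is $\frac12$-Lipschitz in each of $b$ and $s$. Next, $s(2\chi-1)$ is the median of $-s$, $b/\kappa$ and $s$, so that it changes by at most $D/\kappa$. It follows that $2s(z)|\chi(z)-\chi(z')|\le D/\kappa+D\le2D/\kappa$. Finally,
\[
A_z-A_{z'}=(\Lambda\chi(z')-1)\langle z-z',u\rangle+\Lambda(\chi(z)-\chi(z'))\rho_z
\]
has standard deviation at most $KD+\Lambda D/\kappa$.

$iv)$ As $R_z\ge0$, we may assume $G(z)>0$, so that $|b|<\kappa s$ by \eqref{eq:G}. We have $R_z=(1-\chi)\rho_z^++\chi\rho_z^-$. Suppose $\chi\le1/2$, the other case being symmetric. Writing $\rho_z=b+s\xi$ and using \eqref{eq:LV},
\[
\pi(R_z\ge s/16)\ge\PP(\xi\ge\tfrac18+\kappa)\ge\tfrac1e-\tfrac18-\tfrac1{80}\ge\tfrac15 .
\]
Therefore $-\log\pi(e^{-\omega R_z})\ge\frac15(1-e^{-\omega s/16})\ge\frac1{10}\min(1,\omega s/16)$. We conclude with $s\ge8G/\kappa$.
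\end{proof}

The next lemma is the core of the paper. Its variance term is that of a multilevel estimate of \emph{values}, although every update is convex.

\begin{lemma}[Descent inequality]\label{lem:descent}
Let $\hat h=h_J/q_J$ be built from $(\pi,\eta,L)$. For every $x\in\X$,
\[
\E\Big[\eta\hat h(x)+\nu^2\log\pi\big(e^{-\eta\hat h/\nu^2}\big)\Big]\le-\eta\big(p_\lambda(X)-p_\lambda(x)\big)+C\eta^2V_L+2K\eta\nu2^{-L}.
\]
\end{lemma}

\begin{proof}
Put $\omega_j=\eta/(\nu^2q_j)=\kappa/(8Kt_j)$. After averaging over $J$, the left side equals $\eta\,\E\,\Xi$, where
\[
\Xi=\sum_{j=0}^L\big(h_j(x)-\sm_{\omega_j}(h_j)\big).
\]
Let $Z$ be the exact return of the scenario. Set $e_j=|\hZ_j-Z|$, $G_j=G(\hZ_j)$ and $D_0=\nu(1+|\hZ_0|)$. By Assumption \ref{hyp},
\begin{equation}\label{eq:moments}
\E e_j^2\le\nu^24^{-j},\qquad \E D_j^2\le9\nu^24^{-j}\qquad(j\ge0).
\end{equation}
Let $i$ be the last level retained: $i=\tau$ for a cut and $i=\tau-1$ for a jump.

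\medskip\noindent\underline{\textit{Step 1: Affine parts.}}
For $1\le j\le i$ we have $D_j\le t_j$. Lemma \ref{lem:soft} $iii)$ then gives $2\omega_j\sd(A_j-A_{j-1})\le D_j/(2t_j)\le1/2$. By Lemma \ref{lem:soft} $ii)$,
\[
\sm_{2\omega_j}(A_j-A_{j-1})\ge(A_j-A_{j-1})(X)-CD_j^2/t_j .
\]
This also holds for $j=0$, by Lemma \ref{lem:soft} $i)$ and $\Lip(A_z)\le K(1+|z|)$.

\medskip\noindent\underline{\textit{Step 2: Gain from a cut.}}
By Lemma \ref{lem:soft} $iv)$ and the choice of $\kappa$,
\[
\sm_{2\omega_i}(\Lambda R_{\hZ_i})=\Lambda\,\sm_{2\Lambda\omega_i}(R_{\hZ_i})\ge\frac\Lambda{10}\min\Big(\frac{4Kt_i}{\kappa\Lambda},\frac{G_i}{2\kappa}\Big)\ge2\beta\Lambda\min(t_i,G_i).
\]
The sum $\sum_jh_j$ is either $A_i$ or $f(\cdot,\hZ_i)$. By \eqref{eq:lip},
\[
\sum_jh_j(x)\le f(x,Z)+Ke_i,\qquad A_i(X)\ge f(X,Z)-Ke_i-\Lambda G_i .
\]
We apply \eqref{eq:CS} to each $h_j$ with $j\le i$, taking $h'=0$ when $h_j$ is affine. Together with Step 1, this gives
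\begin{equation}\label{eq:Xi}
\Xi\le f(x,Z)-f(X,Z)+C\sum_{j=0}^L\frac{D_j^2}{t_j}+\mathcal E,\qquad
\mathcal E=2Ke_i+\Lambda G_i-2\beta\Lambda\min(t_i,G_i)\mathbf 1_{\rm cut}.
\end{equation}

\medskip\noindent\underline{\textit{Step 3: Bias of the stopping rule.}}
Recall that $t_{j-1}=\beta t_j$. There are three cases.
\begin{itemize}
\item If $\tau$ is a jump, then $D_\tau>t_\tau$ and $G_{\tau-1}\le\beta t_\tau$. Hence $\mathcal E\le(2Ke_{\tau-1}D_\tau+\beta\Lambda D_\tau^2)/t_\tau$.
\item Suppose that $\tau$ is a cut and $G_\tau>t_\tau$. Then $G_\tau\le\beta t_\tau+D_\tau$. For $\tau\ge1$ this follows from $G_{\tau-1}\le t_{\tau-1}$ and Lemma \ref{lem:soft} $iii)$. For $\tau=0$ it follows from $G_0\le s(\hZ_0)\le D_0$. Hence
\[
\mathcal E\le2Ke_\tau+\Lambda D_\tau-\beta\Lambda t_\tau\le\frac{(2Ke_\tau+\Lambda D_\tau)^2}{4\beta\Lambda t_\tau}.
\]
\item If $\tau$ is a cut and $G_\tau\le t_\tau$, then $\tau=L$ and $\mathcal E\le2Ke_L$.
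\end{itemize}
In all cases, $\mathcal E\le2Ke_L+C\sum_{j\le L}(e_j^2+D_j^2)/t_j$. We take expectations in \eqref{eq:Xi} and use \eqref{eq:moments}. It remains to note that
\[
\sum_{j\le L}\frac{\nu^24^{-j}}{t_j}=\frac{8K\eta}{\kappa}\sum_{j\le L}\frac{4^{-j}}{q_j}\le C\eta V_L.\qedhere
\]
\end{proof}

\subsection{A Lyapunov function}

The set $\X$ has dimension $m$. We normalize its Lebesgue measure so that $\Delta_m\times[-1,1]$ has volume $1$, and we define
\[
W_k=\nu^{-2}\Big(\log m+2(k+1)+3\sum_{i\le k}\eta_i\Lip(\hat h_i)\Big),\qquad \Psi_k(x)=-\nu^2\log\pi_k(x)+\log W_k+2 .
\]

\begin{lemma}\label{lem:lyap}
For every $x\in\X^\star$, we have $\Psi_0(x)\le C\log m$, $\ \Psi_k(x)\ge\frac{T_k}2\|x-X_k\|_2^2$, and
\begin{equation}\label{eq:master}
\E[\Psi_k(x)\mid\F_{k-1}]\le\Psi_{k-1}(x)-\eta_k\big(p_\lambda(X_{k-1})-\min p_\lambda\big)+\frac{w_k}2\|x-X_{k-1}\|_2^2+C\mathfrak b_k .
\end{equation}
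\end{lemma}

\begin{proof}
\underline{\textit{Step 1: Initial value and drift.}}
The entropy part of $\Phi$ lies in $[-\log m,0]$. Thus $-\nu^2\log\pi_0(x)\le\theta^2/2+\log m+\nu^2\log(\sqrt{2\pi}\,\nu/2)$. Since $\theta^2\le1/\varpi$ and $\nu^{-2}<4m$, we get $\Psi_0(x)\le C\log m$.

The quadratic term of the update is nonnegative, so that
\[
-\nu^2\log\frac{\pi_k(x)}{\pi_{k-1}(x)}\le\eta_k\hat h_k(x)+\frac{w_k}2\|x-X_{k-1}\|_2^2+\nu^2\log\pi_{k-1}\big(e^{-\eta_k\hat h_k/\nu^2}\big).
\]
Both $A_z$ and $f(\cdot,z)$ are $K(1+|z|)$-Lipschitz, which gives $\eta_k\E[\Lip(\hat h_k)\mid\F_{k-1}]\le C\eta_k(L_k+1)\le C$. As $W_{k-1}\ge2k\nu^{-2}$, we deduce $\E[\log(W_k/W_{k-1})\mid\F_{k-1}]\le C/k$. Lemma \ref{lem:descent} now yields \eqref{eq:master}.

\medskip\noindent\underline{\textit{Step 2: Upper bound on the density.}}
For $y=(u,\theta)\in\X$, let $Q=\Delta_m\times[\theta-1,\theta+1]$. The quantity $\int_Q(H-H(y))$ is at most $\log m+1/6$ for $H=\Phi$. It is at most $7/6$ for $H=\frac12\|\cdot-X_i\|_2^2$, and at most $3\Lip(H)$ for a Lipschitz function $H$. Hence $\int_Q(F_k-F_k(y))\le\nu^2W_k$. Take $t=1/W_k\le1$. The convexity of $F_k$ and Jensen's inequality give
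\[
1\ge t^m\int_Q\pi_k\big(y+t(v-y)\big)\,dv\ge t^m\pi_k(y)\int_Qe^{-t(F_k(v)-F_k(y))/\nu^2}dv\ge t^m\pi_k(y)/e .
\]
Therefore $\log\sup\pi_k\le1+m\log W_k$.

\medskip\noindent\underline{\textit{Step 3: Lower bound on $\Psi_k$.}}
The function $F_k$ is $T_k$-strongly convex for $\|\cdot\|_2$. For $t\in(0,1)$, it follows that
\[
\pi_k\big((1-t)y+tx\big)\ge\pi_k(y)\Big(\frac{\pi_k(x)}{\sup\pi_k}\Big)^t\exp\Big(\frac{T_k\,t(1-t)}{2\nu^2}\|x-y\|_2^2\Big).
\]
The integral of the left side over $y\in\X$ is at most $(1-t)^{-m}$. We apply Jensen's inequality on the right, take logarithms, divide by $t$ and let $t\to0$. This gives
\[
\frac{T_k}{2}\|x-X_k\|_2^2\le-\nu^2\log\pi_k(x)+\nu^2\big(m+\log\sup\pi_k\big).
\]
By Step 2 and $m\nu^2\le1$, the right side is at most $\Psi_k(x)$.
\end{proof}

\subsection{Finite-time bounds}

\begin{proof}[Proof of Theorem \ref{th:finite} and Corollary \ref{cor:cost}]
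The expected cost of an iteration is at most
\[
C\nu^{-\gamma}\sum_{j\le L}q_j2^{\gamma j}\le Cm^{\gamma/2}V_L .
\]
For the error bound, sum \eqref{eq:master} with $w_k=0$, and use $\Psi_n\ge0$ and the convexity of $p_\lambda$.

In the corollary, $2^L\le2/(\sqrt m\,\eps)$. Thus $\eta_kL\le2$ and $\log(mn)\le C\log(1/\eps)$, so that the error is at most $C\eps$. The cost is at most $Cm^{\gamma/2}V_L^2\eps^{-2}\log(1/\eps)$. Finally, $V_L^2$ is at most $C$ if $\gamma<2$, at most $C\log^2(1/\eps)$ if $\gamma=2$, and at most $C(\sqrt m\,\eps)^{2-\gamma}$ if $\gamma>2$.
\end{proof}

\subsection{Almost sure convergence}

\begin{proof}[Proof of Theorem \ref{th:as}]
Since $\mathfrak b_k\ge1/k$, the hypothesis forces $T_k\to\infty$. Consequently $\sum w_k/T_k=\infty$ and $\sum\eta_k=\infty$. For $x\in\X^\star$, put
\[
v_k(x)=\Psi_k(x)/T_k,\qquad \zeta_k(x)=v_k(x)-\tfrac12\|x-X_k\|_2^2\ge0,\qquad P_k=p_\lambda(X_k)-\min p_\lambda .
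\]

\noindent\textbf{Proof of $i)$ and $ii)$.} Dividing \eqref{eq:master} by $T_k=T_{k-1}+w_k$ gives
\[
\E[v_k(x)\mid\F_{k-1}]\le v_{k-1}(x)-\frac{w_k}{T_k}\zeta_{k-1}(x)-\frac{\eta_k}{T_k}P_{k-1}+C\frac{\mathfrak b_k}{T_k}.
\]
By the Robbins--Siegmund theorem, almost surely $v_k(x)$ converges and both subtracted terms are summable. This proves $i)$. Kronecker's lemma gives $\sum_{k\le n}\eta_kP_{k-1}=o(T_n)$, and $ii)$ follows by convexity.

\medskip\noindent\textbf{Proof of $iii)$.} Let $(x_i)$ be a dense sequence in $\X^\star$. We work on the almost sure event where the above conclusions hold for every $x_i$. There, $(X_k)$ is bounded. Since $w_k\le\eta_k$ and $\sum w_k/T_k=\infty$, for each $I$ we have
\[
\liminf_{k\to\infty}\Big(P_k+\sum_{i\le I}\zeta_k(x_i)\Big)=0 .
\]
A diagonal extraction gives a subsequence along which $P_k\to0$, $\zeta_k(x_i)\to0$ for all $i$, and $X_k$ tends to some $X_\infty$. Then $X_\infty\in\X^\star$, and the limit of $v_k(x_i)$ is $\frac12\|x_i-X_\infty\|_2^2$. As $\zeta_k\ge0$, we obtain $\limsup_k\|X_k-x_i\|_2\le\|X_\infty-x_i\|_2$ along the whole sequence. Letting $x_i$ approach $X_\infty$ shows that $X_k\to X_\infty$. Since $\sum\eta_k=\infty$, also $\bar X_k\to X_\infty$.

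\medskip\noindent\textbf{Proof of \eqref{eq:asrate}.} For the stated choice, $\eta_kL_k\le k^{-1/2}\log_2k\le2$. Moreover $k4^{-L_k}\le\beta(\beta/4)^{L_k}\le\beta V_{L_k}$, so that $\mathfrak b_k\le C/k$. As $V_{L_k}=O(k^{1-c})$, we have $w_k=(\log k)/k$ for large $k$, and $T_k\sim\frac12\log^2k$. The hypothesis therefore holds.

The steps decrease, so that $ii)$ gives an error $o\big(\sqrt{V_{L_n}/n}\,\log^2n\big)$. On the other hand, $q_0n\le B_n\le Cm^{\gamma/2}nV_{L_n}$. The sequence $V_{L_n}$ is bounded if $\gamma<2$, and it is $O(\log n)$ if $\gamma=2$. If $\gamma>2$, then $\sqrt{V_{L_n}/n}\asymp2^{-L_n}$ and $nV_{L_n}\asymp2^{\gamma L_n}$. The three rates follow.
\end{proof}

\section{Proof of the minimax cost (Theorem \ref{th:minimax})}\label{app:minimax}

\subsection{Lower bound}

\noindent\underline{\textit{Step 1: Reduction to a regression with expensive labels.}}
Let $2m'\le m$ and $\delta\le1/2$. Consider a random pair $(a,\xi)\in\{\pm1\}^{m'}\times\{\pm1\}$. Let $\zeta$ be independent of it, equal to each of $\pm1$ with probability $\varpi$ and to $0$ otherwise. Define
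\[
Z^{\circ}=\tfrac\zeta2\,(a,-a,0,\dots,0),\qquad Z=Z^\circ-\zeta\delta\xi\,(1,\dots,1).
\]
Set $Z^\ell=Z^\circ$ if $2^{-\ell}\ge\delta$, and $Z^\ell=Z$ otherwise. Assumption \ref{hyp} holds.

We have $\langle Z,u\rangle=\zeta(\langle a,v\rangle-\delta\xi)$, where $v_i=(u_i-u_{m'+i})/2$. As $u$ ranges over $\Delta_m$, $v$ ranges over the ball $\|v\|_1\le1/2$. The variable $\langle Z,u\rangle$ is centred, and $0$ is one of its $\alpha$-quantiles. Hence
\[
\min_\theta p_\lambda(u,\theta)=\Lambda\varpi\,\mathcal R(v),\qquad \mathcal R(v)=\E|\langle a,v\rangle-\delta\xi| .
\]
A procedure with error $\eps$ thus provides $\hat v$ with $\E\mathcal R(\hat v)-\min\mathcal R\le\bar\eps:=\eps/(\Lambda\varpi)$, the minimum being over that ball.

Below, only the conditional law of $\xi$ given $a$ depends on a parameter $\sigma$, which is drawn uniformly. We reveal all the pairs $(a,\zeta)$ for free. Reading a label $\xi$ still costs at least $\delta^{-\gamma}$. If $\bar n$ is the expected number of labels read, averaged over $\sigma$, then the worst-case expected cost is at least $\bar n\delta^{-\gamma}$. We may assume $\bar n<\infty$.

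\medskip\noindent\underline{\textit{Step 2: The polynomial factor, by Assouad's method.}}
Let $m'=N$ be the largest power of two not exceeding $\min(m/2,(20\bar\eps)^{-2})$, so that $N\asymp d$. Choose $\delta\in[10\bar\eps,\,1/(2\sqrt N)]$ and put $\mu=5\bar\eps/\delta\le1/2$. Let $H$ be an $N\times N$ Hadamard matrix. For $\sigma\in\{\pm1\}^N$, let $a$ be a uniformly chosen row of $H$, and let $\xi$ have mean $\mu\sigma_i$ when row $i$ is chosen.

Given row $i$, the function $y\mapsto\E|y-\delta\xi|$ has minimum $\delta(1-\mu)$, reached at $\delta\sigma_i$. It is at least $\delta$ when $\sigma_iy\le0$. The vector $v=\delta H^{-1}\sigma$ reaches all these minima, and it is feasible because $\|v\|_1\le\sqrt N\|v\|_2=\sqrt N\delta\le1/2$. Therefore
\[
\mathcal R(\hat v)-\min\mathcal R\ge\frac{\delta\mu}N\,\#\{i:\sigma_i(H\hat v)_i\le0\}.
\]
Let $n_i$ be the number of labels read in row $i$. By the chain rule, the Kullback--Leibler divergence between the laws of the observations under $\sigma$, and under $\sigma$ with its $i$-th sign flipped, is at most
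\[
\mu\log\frac{1+\mu}{1-\mu}\;\E_\sigma n_i\le3\mu^2\,\E_\sigma n_i .
\]
By the Pinsker and Jensen inequalities, the expected proportion of indices with $\sigma_i(H\hat v)_i\le0$ is at least $\frac12\big(1-\sqrt{3\mu^2\bar n/(2N)}\big)$. If $\bar n\le N/(6\mu^2)$, the expected excess would be at least $\delta\mu/4>\bar\eps$. The cost is thus at least $cN\delta^{2-\gamma}\eps^{-2}$. The two extreme values of $\delta$ give
\[
\mathcal C^\star(\eps,m)\ge c\max\big(d\,\eps^{-\gamma},\,d^{\gamma/2}\eps^{-2}\big).
\]
This is the claim when $m\eps^2$ is bounded by any given constant.

\begin{remark}\label{rem:marginal}
Suppose that only independent samples are available, a $\mathcal W_1$ error $2^{-\ell}$ costing $2^{\gamma\ell}$. Take $N=1$ and $\delta=1/2$ above. Replacing $\xi$ by a fair sign moves the law of $Z$ by at most $\mu$ in $\mathcal W_1$. All levels with $2^{-\ell}\ge\mu$ may therefore be uninformative, and the same computation gives a cost of at least $c\mu^{-2-\gamma}\asymp\eps^{-2-\gamma}$.
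\end{remark}

\noindent\underline{\textit{Step 3: The logarithmic factor, by Fano's method.}}
Assume that $m\eps^2$ is large. Let $N$ be the largest odd integer not exceeding $(40\bar\eps)^{-2}$. Set $\delta=1/(2\sqrt N)\ge20\bar\eps$, $M=\lfloor m/(2N)\rfloor$ and $m'=NM$. We index the coordinates by $\{1,\dots,N\}\times\{1,\dots,M\}$. For $\sigma\in\{1,\dots,M\}^N$, let $w$ be the unit vector with entries $N^{-1/2}$ at the positions $(i,\sigma_i)$. Let $a$ be uniform on $\{\pm1\}^{m'}$, and set $S=\langle a,w\rangle$ and $\xi=\operatorname{sign}S$.

Khintchine's inequality \cite{Sza} states that $\E|\langle a,v\rangle|\ge\|v\|_2/\sqrt2$. The vector $\delta w$ is feasible, so that
\[
\min\mathcal R\le\delta\,\E\big||S|-1\big|\le\delta\sqrt{2-2\E|S|}\le0.8\,\delta .
\]
By Markov's inequality, $\mathcal R(\hat v)\le0.9\,\delta$ with probability at least $1/2$.

Suppose that $\mathcal R(v)\le0.9\,\delta$. Then $\|v\|_2\le\sqrt2\cdot1.9\,\delta\le3\delta$. By symmetry $\E[\xi a]=(\E|S|)\,w$, and $\mathcal R(v)\ge\delta-\langle\E[\xi a],v\rangle$. Hence $\langle w,v\rangle\ge\delta/10$. The vector $y=\sqrt N\,v/\delta$ thus satisfies
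\[
\|y\|_2^2\le9N,\qquad \sum_iy_{i,\sigma_i}\ge N/10 .
\]
The set $E$ of positions where $y\ge1/20$ has at most $3600N$ elements. By the Cauchy--Schwarz inequality, it contains at least $N/3600$ of the positions $(i,\sigma_i)$. For fixed $v$ and uniform $\sigma$, the number of such positions is a sum of independent indicators with mean $|E|/M$. Chernoff's bound gives
\[
\PP_\sigma\big(\mathcal R(v)\le0.9\,\delta\big)\le(C_0/M)^{N/3600},\qquad C_0=3600^2e .
\]
By Fano's inequality, the mutual information between $\sigma$ and $\hat v$ is at least $\frac N{7200}\log(M/C_0)-\log2$.

Now condition on the pairs $(a,\zeta)$ and on the random seed of the procedure, which are independent of $\sigma$. The output is then a function of the string of labels read, and the possible strings form a prefix-free set. The mutual information is therefore at most $\bar n\log2$. For $m\eps^2$ large enough, we get $\bar n\ge cN\log M$. The cost is at least $c\,\eps^{-2-\gamma}\log(2+m\eps^2)$, as required. \hfill$\square$

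\subsection{Upper bound}

Since $\Gamma(\eps/C,m)\le C'\Gamma(\eps,m)$, and likewise for the additional factor when $\gamma=2$, it suffices to reach an error $C\eps$. We restrict $x$ to $\Delta_m\times[-\varpi^{-1/2},\varpi^{-1/2}]$, which contains $\X^\star$. Let $L=\lfloor\log_2(1/\eps)\rfloor$, $Z^{-1}=0$ and $g^\ell_x=f(x,Z^\ell)-f(x,Z^{\ell-1})$. As in \cite{SC}, we return a minimizer of
\[
f(x,0)+\sum_{\ell=0}^L\hat\E_\ell\,g_x^\ell,
\]
where $\hat\E_\ell$ is the average over $n_\ell$ independent scenarios. By \eqref{eq:lip}, the expected error is at most
\begin{equation}\label{eq:saa}
4K\eps+2\sum_{\ell=0}^L\E\sup_x\big|(\hat\E_\ell-\E)g_x^\ell\big| .
\end{equation}

\noindent\underline{\textit{Step 1: Two entropy bounds.}}
Fix $\ell$ and put $\delta=2^{-\ell}\ge\eps$. Let $\|\cdot\|_\ell$ be the empirical $L^2$ norm, and set
\[
A=\big\|\,1+|Z^\ell|+|Z^{\ell-1}|+|Z^\ell-Z^{\ell-1}|/\delta\,\big\|_\ell,\qquad\text{so that}\quad\E A\le C .
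\]
The class $(g^\ell_x)_x$ has the envelope $K|Z^\ell-Z^{\ell-1}|$, whose norm is at most $KA\delta$. For $t\le\delta$, let $\mathcal H(t)$ be the logarithm of its covering number at radius $KAt$. We claim that
\begin{equation}\label{eq:entropy}
\mathcal H(t)\le C\min\big(m\log(e\delta/t),\ t^{-2}\log(2+mt^2)\big).
\end{equation}
The subgraph of $(z,z')\mapsto f(x,z)-f(x,z')$ is a union of four intersections of three half-spaces of $\R^{2m+1}$. The class therefore has VC-subgraph dimension at most $Cm$, and the first bound is \cite[Theorem 2.6.7]{vdVW}.

The second bound is Maurey's argument. If $u'$ is the average of $k$ independent vertices drawn with law $u$, then
\[
\|\langle Z^\ell,u-u'\rangle\|_\ell^2+\|\langle Z^{\ell-1},u-u'\rangle\|_\ell^2
\]
has mean at most $A^2/k$. There are at most $(e(1+m/k))^k$ such averages. We take $k=\lceil8/t^2\rceil$ and a grid of mesh $t/4$ for $\theta$.

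\medskip\noindent\underline{\textit{Step 2: Chaining.}}
Symmetrization and Dudley's bound, stopped at the scale $\eps^2/\delta$, give
\[
\E\sup_x\big|(\hat\E_\ell-\E)g_x^\ell\big|\le C\Big(\frac{\eps^2}\delta+\frac{I_\ell}{\sqrt{n_\ell}}\Big),
\]
where $I_\ell$ is the integral over $[\eps^2/\delta,\delta]$ of the square root of the right side of \eqref{eq:entropy}. Put $x_\ell=d\,4^{-\ell}$. Let $\phi(x)=x$ for $x<1$, and $\phi(x)=\log^3(ex)$ for $x\ge1$. Then
\[
I_\ell\le Cv_\ell,\qquad\text{where}\quad v_\ell^2=\phi(x_\ell)\log(2+m\eps^2).
\]
Indeed, if $x_\ell<1$, then $d=m$ and the first bound in \eqref{eq:entropy} gives $I_\ell\le C\sqrt m\,\delta$. If $x_\ell\ge1$ and $d=m$, we use the first bound below $m^{-1/2}$ and the second above it. The two parts are at most $C\log^{1/2}(ex_\ell)$ and $C\log^{3/2}(ex_\ell)$. If $d=\eps^{-2}$, the second bound gives $I_\ell\le C\log(x_\ell)\log^{1/2}(2+m\eps^2x_\ell)$.

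\medskip\noindent\underline{\textit{Step 3: Choice of the sample sizes.}}
Put $c_\ell=2^{\gamma\ell}=(d/x_\ell)^{\gamma/2}$, and choose
\[
\Sigma=\sum_{\ell\le L}(v_\ell^2c_\ell)^{1/3},\qquad n_\ell=\big\lceil\eps^{-2}\Sigma^2(v_\ell/c_\ell)^{2/3}\big\rceil .
\]
Then $\sum v_\ell/\sqrt{n_\ell}\le\eps$ and $\sum\eps^22^\ell\le2\eps$, so that \eqref{eq:saa} is at most $C\eps$. The cost is at most $2\eps^{-2}\Sigma^3+C\eps^{-\gamma}$, where
\[
\Sigma^3=d^{\gamma/2}\log(2+m\eps^2)\Big(\sum_{\ell\le L}\big(\phi(x_\ell)x_\ell^{-\gamma/2}\big)^{1/3}\Big)^3 .
\]
The $x_\ell$ form a geometric sequence bounded below by $d\eps^2$. The last cube is thus at most $C$ if $\gamma<2$, at most $C\log^3(2/(d\eps^2))$ if $\gamma=2$, and at most $C(d\eps^2)^{1-\gamma/2}$ if $\gamma>2$. This is the announced bound. \hfill$\square$

\section{Proof of the discretization bound (Proposition \ref{prop:cir})}\label{app:cir}

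As $2ab\ge\sigma_0^2$, the process $y=\sqrt r$ is positive and solves $dy_t=g(y_t)\,dt+\frac{\sigma_0}2dB_0(t)$, where $g$ is decreasing. Let $\omega_h$ and $o_h$ be the moduli of continuity at scale $h$ of $\frac{\sigma_0}2B_0$ and of $y$ on $[0,1]$. Note that $\omega_h\le\omega_1\le\omega_h/h$.

\medskip\noindent\underline{\textit{Step 1: Regularity of $y$.}}
Let $s<t\le s+h$. If $y_t>y_s+\sqrt h$, consider the last time before $t$ at which $y$ equals $y_s+\sqrt h$. From that time until $t$, we have $g(y)\le c_0/\sqrt h$. Hence, in all cases,
\[
y_t-y_s\le(1+c_0)\sqrt h+\omega_h .
\]
Taking $h=1$ gives $\sup y\le C+\omega_1$. Conversely, $y_t-y_s\ge-\frac a2h\sup y-\omega_h$. Thus $o_h\le C(\sqrt h+\omega_h)$.

\medskip\noindent\underline{\textit{Step 2: Pathwise error.}}
The error $e_k=\hat y_k-y_{kh}$ satisfies $e_0=0$ and
\[
e_{k+1}=e_k+\int_{kh}^{(k+1)h}\big(g(\hat y_{k+1})-g(y_t)\big)\,dt .
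\]
The integrand is negative if $e_{k+1}>o_h$, and positive if $e_{k+1}<-o_h$. By induction, $|e_k|\le o_h$ for all $k$. The difference $\Delta=h\sum_{k=1}^N\hat y_k^2-\int_0^1y_t^2\,dt$ therefore satisfies
\[
|\Delta|\le4o_h(\sup y+o_h)\le C(\sqrt h+\omega_h)(1+\omega_1).
\]

\medskip\noindent\underline{\textit{Step 3: Moments.}}
Put $\epsilon_h=\sqrt{h\log(2/h)}$. The reflection principle and a union bound over the $N$ intervals give $\|\omega_h\|_{L^p}\le C\sqrt p\,\epsilon_h$ for $p\ge1$. Hence $\|\Delta\|_{L^p}\le Cp\,\epsilon_h$. For fixed $q\ge1$ and small $h$,
\[
\|e^{\Delta}-1\|_{L^q}\le\sum_{i\ge1}\frac{(Ciq\,\epsilon_h)^i}{i!}\le\sum_{i\ge1}(Ceq\,\epsilon_h)^i\le C_q\,\epsilon_h .
\]
Finally, $\E Y^p<\infty$ for $0<p<a^2/(2\sigma_0^2)$, see \cite[Proposition 3.2]{CR}. As $a>2\sigma_0$, this covers some $p>2$. H\"older's inequality applied to $\hat Y^{(h)}-Y=Y(e^\Delta-1)$ ends the proof. \hfill$\square$

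\end{document}
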